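\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand\Var{\operatorname{Var}}
\newcommand\TV{\operatorname{TV}}

\title{\bf Causal Inference for Spatio-Temporal Data with Switching Confounders:\\ Consistency without Time-Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christiansen, Baumann, Kuemmerle, Mahecha and Peters showed that an average causal effect can be estimated consistently from spatio-temporal data if the hidden confounders never change over time. We allow the confounders to jump arbitrarily, at unknown and location-specific times that are at least $L$ steps apart. If the covariates are conditionally i.i.d.\ between jumps, a signed combination of local estimates cancels the bias caused by the jumps exactly, for any symmetric local estimator that uses at most $L$ observations. We prove a finite-sample error bound under arbitrary spatial dependence, which gives consistency in a joint rather than an iterated limit. For responses that are linear in $p$ basis functions of a continuous covariate, consistent estimation is possible if and only if $L\ge p$. For a straight line, the confounders may thus change at every second time point. Over any convex class of one-period laws, not knowing the jump times leaves the limiting minimax error unchanged, and costs at most a factor of order $\sqrt L$ in finite samples. This order is sharp.
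\end{abstract}

\section{Introduction}

\subsection{Hidden confounders in spatio-temporal data}
Repeated measurements at one place offer a way around hidden confounding: an unobserved quantity that stays fixed cannot explain why a covariate $X$ and a response $Y$ move together over time. \citet{christiansen} formalize this idea in the latent spatial confounder model (LSCM). Given $n$ locations and $m$ time points, they regress $Y$ on $X$ at each location and average the results. Their main result (Theorem~6 of the arXiv version) assumes time-invariant confounders, a spatial law of large numbers, and consistency of each local regression. It states that the resulting estimator $\tilde\theta$ of the average causal effect $\theta$ satisfies
\begin{equation}\label{eq:iterated}
\lim_{n\to\infty}\ \limsup_{m\to\infty}\ \P(|\tilde\theta-\theta|>\zeta)=0\qquad\text{for all }\zeta>0.
\end{equation}
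The series must therefore be long, by an unspecified amount that may depend on $n$, and the confounders must stay fixed throughout.

\subsection{Confounders that change over time}
These two requirements work against each other. The case study of \citet{christiansen} concerns conflict and forest loss in Colombia from 2000 to 2018. Over such a period, a market may open or a district may pass from one armed group to another. Events of this kind can affect both conflict and logging. They occur at different times in different places, and they may go unrecorded. Christiansen et al.\ leave open whether the estimation error can be controlled even for slowly varying confounders.

There are two natural remedies. One is to average estimates from windows of $k$ time points. If changes occur every $L$ steps, however, a fraction of order $k/L$ of the windows is confounded, and more data do not reduce this fraction. The other is to locate the changes first, which cannot in general be done reliably from a bounded number of noisy observations. We show that the bias from the changes can be removed without locating them. Appendix~\ref{app:existing} reviews related work.

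\subsection{Contributions and structure of the paper}
Section~\ref{sec:quant} introduces the model, an estimator, and our main result, Theorem~\ref{thm:main}. It replaces time-invariance by a minimal distance between changes, and \eqref{eq:iterated} by a finite-sample bound. For the regression model studied by \citet{christiansen}, Theorem~\ref{thm:linear} then determines exactly how often the confounders may change. Section~\ref{sec:opt} compares our estimator with all other estimators, including those that are told the change times.

These results use one assumption that \citet{christiansen} do not need: the covariates are conditionally i.i.d.\ between changes. Appendix~\ref{app:ext} shows that this assumption cannot simply be dropped. It also gives a result for arbitrary covariate processes and rare changes, which covers the whole setting of their theorem. Proofs are collected in Appendix~\ref{app:proofs}.

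\section{Quantifying causal effects under switching confounders}\label{sec:quant}

\subsection{Switching latent confounder model}
We index locations by $i\in\N$ and time by $t\in\N$. For time points $a\le a'$, we write $[a,a']=\{a,\dots,a'\}$.

\begin{defi}[Switching latent confounder model]
Consider covariates $X_i^t\in\R^d$, responses $Y_i^t\in\R$ and latent variables $H_i^t\in\R^\ell$, with causal structure $[\B Y\mid\B X,\B H][\B X\mid\B H][\B H]$. They form a \emph{switching latent confounder model (SLCM)} if the law of $H_i^t$ does not depend on $(i,t)$ and
\[
Y_i^t=f(X_i^t,H_i^t,\varepsilon_i^t)
\]
for a measurable $f$. Here the spatial fields $\boldsymbol\varepsilon^1,\boldsymbol\varepsilon^2,\dots$ are i.i.d.\ and independent of $(\B X,\B H)$, and all $\varepsilon_i^t$ have the same law.

A \emph{spell} at location $i$ is a maximal time interval on which $H_i^t$ is constant. The model has \emph{spell length} $L$ if, almost surely, every spell except possibly the first one at each location contains at least $L$ time points.
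\end{defi}

An LSCM is an SLCM with one spell per location, so it has spell length $L$ for every $L$. The times and sizes of the changes may be dependent, both within and across locations.

Fix $x\in\R^d$ with $\E|f(x,H_1^1,\varepsilon_1^1)|<\infty$, and let
\[
\mu(h):=\E[f(x,h,\varepsilon_1^1)],\qquad \theta:=f_{\mathrm{AVE}(X\to Y)}(x)=\E[\mu(H_1^1)].
\]
An intervention on $\B X$ leaves $f$ and the law of $(\B H,\boldsymbol\varepsilon)$ unchanged. As in an LSCM, $\theta$ is therefore the mean of $Y_i^t$ under any intervention that sets $X_i^t=x$.

\begin{ass}[Homogeneous covariates within spells]\label{ass:hom}
For every $i$, conditionally on $\B H$, the variables $X_i^1,X_i^2,\dots$ are independent, and identically distributed within each spell.
\end{ass}

This holds, for example, if $X_i^t=g_i(H_i^t,\xi_i^t)$ for arbitrary measurable $g_i$ and i.i.d.\ fields $\boldsymbol\xi^1,\boldsymbol\xi^2,\dots$ independent of $\B H$. Let $Z_i^t=(X_i^t,Y_i^t)$, and let $P_i^t$ be its conditional law given $\B H$. Under Assumption~\ref{ass:hom}, the $Z_i^t$ are conditionally independent over time, and $P_i^t$ is constant on spells.

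\subsection{Estimation of the average causal effect}
\subsubsection{Definition and consistency}
Our method takes as input a \emph{local estimator}: a measurable function $S$ of $k$ observations, meant to estimate $\mu(h)$ when all of them share the latent value $h$. Its mean on an i.i.d.\ sample from $P$ is
\[
\psi(P):=\E_{P^{\otimes k}}[S].
\]
We take $S$ to be symmetric in the observations. Averaging over permutations achieves this without changing $\psi$. A \emph{window} is a set of $k$ consecutive time points. For any set $A$ of $k$ time points, let $S_i(A):=S((Z_i^t)_{t\in A})$.

To see what goes wrong with a plain average over windows, let $P_u=uP+(1-u)P'$. Since $\binom kj\int_0^1u^j(1-u)^{k-j}du=1/(k+1)$, every bounded or non-negative symmetric function $g$ satisfies
\begin{equation}\label{eq:beta}
\sum_{j=0}^k\E_{P^{\otimes j}\otimes P'^{\otimes(k-j)}}[g]=(k+1)\int_0^1\E_{P_u^{\otimes k}}[g]\,du .
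\end{equation}
The windows that straddle one change from $P$ to $P'$ thus contribute a total bias of $k+1$ times $\int_0^1\psi(P_u)du-(\psi(P)+\psi(P'))/2$. This is in general not zero.

We remove it by subtracting estimates that leave out the current time point. For $m\ge 2k-1$, let $\mathcal T=[k,m-k+1]$ and $m'=|\mathcal T|=m-2k+2$. Define
\begin{equation}\label{eq:T}
T_i^t:=\sum_{a=t-k+1}^{t}S_i\big([a,a+k-1]\big)-\sum_{a=t-k+1}^{t-1}S_i\big([a,a+k]\setminus\{t\}\big),\qquad t\in\mathcal T,
\end{equation}
and
\begin{equation}\label{eq:hat}
\hat\theta:=\frac1{nm'}\sum_{i=1}^n\sum_{t\in\mathcal T}T_i^t,\qquad\quad
\bar\theta:=\frac1{nm'}\sum_{i=1}^n\sum_{t\in\mathcal T}\mu(H_i^t).
\end{equation}
Our estimator is $\hat\theta$. The quantity $\bar\theta$ is the causal effect averaged over the realized confounders. For $k=2$,
\[
T_i^t=S_i(\{t-1,t\})+S_i(\{t,t+1\})-S_i(\{t-1,t+1\}).
\]
If $t$ shares a spell with $t-1$, the last two terms cancel in expectation. If it shares a spell with $t+1$, the first and last terms cancel. In both cases the remaining term is unconfounded, and we need not know which case applies.

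The error bound involves three quantities.
\begin{itemize}
\item The bias of the local estimator \emph{in the absence of changes} is
\[
b:=\max_{i\le n,\,t\in\mathcal T}\E|\psi(P_i^t)-\mu(H_i^t)|.
\]
\item For independent $Z_j\sim Q_j$, the sensitivity of $S$ to one observation is
\[
\Lambda(Q_1,\dots,Q_k):=\max_{j\le k}\E\big[\Var\big(S(Z_1,\dots,Z_k)\mid Z_l,\ l\ne j\big)\big]\le\Var(S).
\]
We use its time average,
\[
\delta^2:=\max_{i\le n}\frac1m\,\E\Big[\sum_{a=1}^{m-k+1}\Lambda(P_i^a,\dots,P_i^{a+k-1})+\sum_{t\in\mathcal T}\Lambda(P_i^t,\dots,P_i^t)\Big].
\]
\item Let the constant $\rho_{ij}$ bound the absolute correlation, given $\B H$, between any function of the data at location $i$ and any function of the data at location $j$. Put $\kappa:=n^{-1}\sum_{i,j\le n}\rho_{ij}$. We may take $\kappa=1$ for conditionally independent locations, and $\kappa=n$ in all cases.
\end{itemize}
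To pass from $\bar\theta$ to $\theta$, we need an analogue of Assumption~1 of \citet{christiansen}.

\begin{ass}[LLN for the latent process]\label{ass:lln}
Along the sequence of sample sizes under consideration, $\bar\theta\to\theta$ in probability.
\end{ass}

\begin{thm}[Consistency under switching confounders]\label{thm:main}
Consider an SLCM with spell length $L$ that satisfies Assumption~\ref{ass:hom}. Let $k\le L$ and $m\ge2k-1$, and suppose that $\E[S_i(W)^2]<\infty$ for all $i\le n$ and all windows $W\subseteq[1,m]$.
\begin{enumerate}
\item[(i)] The changes cause no bias: $\E[T_i^t\mid\B H]=\psi(P_i^t)$ for all $i\le n$ and $t\in\mathcal T$.
\item[(ii)] We have
\[
\big(\E[\Var(\hat\theta\mid\B H)]\big)^{1/2}\le v:=22\,k\delta\,\frac m{m'}\sqrt{\frac{\kappa}{nm}} .
\]
\item[(iii)] We have $\E|\hat\theta-\bar\theta|\le b+v$. In particular, $\hat\theta\to\theta$ in probability along every sequence of $(n,m,k,S)$ for which $b+v\to0$ and Assumption~\ref{ass:lln} holds.
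\end{enumerate}
\end{thm}

The local estimator may use as many observations as there are in the shortest spell. For estimators that behave like sample means, $k\delta$ is bounded. If $m\ge4k$, then $v$ is of order $\sqrt{\kappa/(nm)}$ uniformly in $k$, even though \eqref{eq:T} is a signed sum of $2k-1$ estimates.

If $|S|\le A$ and $m\ge4k$, then $v\le63kA/\sqrt m$ for every $n$ and every spatial dependence structure. As an example, consider an LSCM satisfying Assumption~\ref{ass:hom} in which $|\mu|\le A$ and $P_i^t$ is a fixed function of $H_i^t$. Take any consistent local regression, clip it to $[-A,A]$, symmetrize it, and let $k=\lfloor m^{1/3}\rfloor$. Then $b\to0$ by bounded convergence, so $\E|\hat\theta-\bar\theta|\to0$ as $m\to\infty$, uniformly in $n$.

\subsubsection{Two example SLCMs}
We first consider the structural form (L1) of \citet{christiansen},
\begin{equation}\label{eq:L1}
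Y_i^t=\varphi(X_i^t)^\top f_1(H_i^t)+f_2(H_i^t,\varepsilon_i^t).
\end{equation}
Here $\varphi=(\varphi_1,\dots,\varphi_p)^\top$ is known and continuous, $p\ge2$ and $\varphi_1\equiv1$. We suppose that $\varphi(u_1),\dots,\varphi(u_p)$ are linearly independent for Lebesgue-almost all $(u_1,\dots,u_p)$, as holds for polynomial and trigonometric bases. Let $\mathcal L_L$ be the class of SLCMs with spell length $L$ that satisfy Assumption~\ref{ass:hom}, \eqref{eq:L1} and $\E[(Y_1^1)^2]<\infty$, and in which $X_i^t$ given $\B H$ has a Lebesgue density that depends only on the value of $H_i^t$.

We use $k=p$ and trimmed interpolation, in the spirit of \citet{graham}. Let $\Phi$ be the matrix with rows $\varphi(X_1)^\top,\dots,\varphi(X_p)^\top$, let $w=(\Phi^\top)^{-1}\varphi(x)$, and set
\begin{equation}\label{eq:trim}
S=\mathbf 1\{\|w\|_2\le c\}\sum_{j=1}^pw_jY_j,\qquad c=(nm/\kappa)^{1/4},
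\end{equation}
with $S=0$ if $\Phi$ is singular.

\begin{thm}[Sharp spell length]\label{thm:linear}
\leavevmode
\begin{enumerate}
\item[(i)] Let $L\ge p$. In every model in $\mathcal L_L$, the estimator given by \eqref{eq:hat} and \eqref{eq:trim} is consistent along every sequence of $(n,m)$ for which $m\ge2p-1$, $nm/\kappa\to\infty$ and Assumption~\ref{ass:lln} holds.
\item[(ii)] Let $L<p$. Then $\mathcal L_L$ contains two models with i.i.d.\ locations that have the same law of $(\B X,\B Y)$ and different values of $\theta$.
\end{enumerate}
\end{thm}

For $\varphi(x)=(1,x)^\top$, the confounders may be redrawn at every second time point. With independent locations, $m=3$ and $n\to\infty$ suffice. Under arbitrary spatial dependence, we take $\kappa=n$ and need only $m\to\infty$ and Assumption~\ref{ass:lln}.

Our second example has a binary covariate, as in the Colombian case study, and no restriction on the form of $f$.

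\begin{cor}[Binary covariate]\label{cor:binary}
Consider an SLCM with spell length $L$ satisfying Assumption~\ref{ass:hom}, with $X_i^t\in\{0,1\}$, $|Y_i^t|\le1$ and $\P(X_i^t=x\mid\B H)\ge\eta>0$. Let $S$ be the mean of the responses whose covariate equals $x$, or zero if there are none. For $k\le\min(L,m/4)$,
\[
\E|\hat\theta-\bar\theta|\le(1-\eta)^k+\frac{176}{\eta}\sqrt{\frac\kappa{nm}} .
\]
\end{cor}

The first term is at most $(nm)^{-1/2}$ once $k\ge\log(nm)/(2\eta)$. Spells of logarithmic length thus suffice to estimate $\bar\theta$ at the rate $\sqrt{\kappa/(nm)}$.

\subsubsection{Extensions}
Appendix~\ref{app:ext} treats arbitrary covariate processes. It also bounds the bias of \eqref{eq:T} when the confounders drift between jumps, when some spells are too short, or when the covariates are serially dependent.

\section{The cost of not knowing the change times}\label{sec:opt}

We describe prior knowledge by a pair $(\mathcal P,\vartheta)$. Here $\mathcal P$ is a convex set of laws of $(X,Y)$ that is separable in total variation, for instance a convex set of densities. The functional $\vartheta:\mathcal P\to\R$ is bounded, and $\vartheta(P)$ is the value at $x$ of a version of $\E_P[Y\mid X=\cdot\,]$. No continuity of $\vartheta$ is required.

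Let $\mathcal M_L$ be the class of SLCMs with spell length $L$ that satisfy Assumption~\ref{ass:hom} and the following conditions.
\begin{itemize}
\item We have $P_i^t\in\mathcal P$ and $\mu(H_i^t)=\vartheta(P_i^t)$ almost surely.
\item The processes $(X_i^t,Y_i^t,H_i^t)_{t\in\N}$ are independent across locations.
\item $H_i^t$ and $H_i^{t'}$ are independent whenever $|t-t'|\ge5L$.
\end{itemize}
The last condition serves only to control $\bar\theta-\theta$. We compare three minimax root mean squared errors for $\theta$.
\begin{itemize}
\item $R(n,m)$ is the minimax error over $\mathcal M_L$.
\item $R^{\mathrm{or}}(n,m)$ is the minimax error over $\mathcal M_L$ for estimators that are also given the partition of $[1,m]$ into spells at every location.
\item $R_0(N)$ is the minimax error for \emph{time-invariant} confounders, $N$ independent locations and $L$ time points. Formally, one observes $N$ independent draws from $Q_\pi:=\int P^{\otimes L}\pi(dP)$ and estimates $\vartheta(\pi):=\int\vartheta\,d\pi$, where $\pi$ is an unknown, finitely supported distribution on $\mathcal P$.
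\end{itemize}
Finally, let $b^*:=\inf_S\sup_{P\in\mathcal P}|\psi(P)-\vartheta(P)|$, where $S$ ranges over local estimators with $k=L$ and $\sup_{P\in\mathcal P}\E_{P^{\otimes L}}[S^2]<\infty$.

\begin{thm}[Comparison with known change times]\label{thm:minimax}
Let $m\ge4L$ and $N=n\lceil m/L\rceil$.
\begin{enumerate}
\item[(i)] There is a universal constant $C$ such that, for every $(\mathcal P,\vartheta)$,
\[
b^*\le R_0(N)\le R^{\mathrm{or}}(n,m)\le R(n,m)\le C\sqrt L\,R_0(N).
\]
The upper bound is achieved by \eqref{eq:hat} with $k=L$ and a suitable $S$.
\item[(ii)] For fixed $L$, all three minimax errors converge to $b^*$ as $nm\to\infty$.
\item[(iii)] For every $L$, there is a pair $(\mathcal P,\vartheta)$ with $\liminf_{n\to\infty}R(n,m)/R^{\mathrm{or}}(n,m)\ge\sqrt L/17$.
\end{enumerate}
\end{thm}

In the large-sample limit, hidden spells of length $L$ thus allow exactly the same worst-case accuracy as an LSCM observed at $L$ time points. For a binary covariate, this accuracy can be computed.

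\begin{cor}[Exact limiting error]\label{cor:cheb}
Let $x\in\{0,1\}$ and $\eta\in(0,1)$. Let $\mathcal P$ consist of all laws on $\{0,1\}\times\{-1,0,1\}$ with $P(X=x)\ge\eta$, and let $\vartheta(P)=\E_P[Y\mid X=x]$. Then
\[
b^*=\frac{2\varrho^L}{1+\varrho^{2L}},\qquad\text{where }\varrho=\frac{1-\sqrt\eta}{1+\sqrt\eta}.
\]
\end{cor}

For fixed $\eta$, any polynomial rate in $nm$ therefore requires $L$ to be at least of order $\log(nm)$. This matches the order found in Corollary~\ref{cor:binary}.

\section{Conclusions and future work}
Average causal effects can be estimated consistently even when the hidden confounders change at a positive fraction of all time points. Under Assumption~\ref{ass:hom}, the limiting accuracy is determined by the length of the spells, and not by whether their endpoints are known.

The example behind Theorem~\ref{thm:minimax}(iii) is constructed for that purpose, and we do not know for which pairs $(\mathcal P,\vartheta)$ the factor $\sqrt L$ can be replaced by a constant. For serially dependent covariates and fixed $L$, we have only a bias bound. It would be useful to know whether exact cancellation is possible for Markov covariates, since conflict tends to persist.

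\appendix

\section{Existing methodology}\label{app:existing}
The estimator of \citet{christiansen} is a spatial relative of the mean group estimator \citep{pesaran}. \citet{geng} extend the LSCM to quantile effects and relax the assumptions on the errors, while keeping the confounders time-invariant.

For panels of independent units, \citet{graham} use trimming to estimate average coefficients when there are as many periods as coefficients. \citet{cfhn} bound average effects of discrete covariates, and show that the bounds can shrink exponentially in the number of periods. \citet{cdghn} develop large-sample inference for nonseparable models as both panel dimensions grow. Up to common time effects, these papers require the law of the unobservables given the covariate history to be the same in all periods. An SLCM generally violates this requirement. In return, they do not need Assumption~\ref{ass:hom}. Our two example local estimators come from this literature, and Chebyshev approximation has been used for average effects in panels by \citet{davezies}.

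\citet{millimet} propose rolling estimators to reduce the bias from changing heterogeneity in linear panels. Other approaches to time-varying confounding impose a factor or autoregressive structure on the latent variables \citep[e.g.,][]{athey,imbens}. We impose neither.

The closest precedent for exact cancellation is in noise variance estimation under changes in the mean \citep{muller,hao}. For $k=2$ and $S=(Y_1-Y_2)^2/2$, the time average of \eqref{eq:T} is, up to boundary terms, the unbiased estimator $\hat\alpha_2$ of \citet{hao}. Their theory concerns quadratic estimators. To our knowledge, the construction \eqref{eq:T} for arbitrary local estimators of arbitrary order is new, as are its variance bound and the comparison in Theorem~\ref{thm:minimax}. The orthogonality used in the variance bound is akin to the reverse martingale property of U-statistics. Lemma~\ref{lem:dual} is a version of the duality theorem of \citet{polyanskiy}; we reprove it by their method because we need its constants.

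\section{Extensions of the methodology}\label{app:ext}

\subsection{Arbitrary covariate processes}
Without Assumption~\ref{ass:hom}, rare changes can still be handled by blocking. Let $k=k_m\le m$, and divide $[1,k\lfloor m/k\rfloor]$ into consecutive blocks of length $k$. Apply a local regression, not necessarily symmetric, to each block at each location. Clip the estimates to lie between $-n$ and $n$, and let $\tilde\theta$ be their average. Call a block \emph{$\zeta$-bad} at location $i$ if $H_i^t$ changes within it, or if the unclipped estimate differs from the value of $\mu(H_i^t)$ on the block by more than $\zeta$.

\begin{prop}[Arbitrary covariates]\label{prop:arb}
\leavevmode
\begin{enumerate}
\item[(i)] Consider any SLCM in which $(nm)^{-1}\sum_{i\le n}\sum_{t\le m}\mu(H_i^t)\to\theta$ in probability as $\min(n,m)\to\infty$. Suppose that, for each $i$ and $\zeta>0$, the fraction of $\zeta$-bad blocks tends to zero in probability as $m\to\infty$. Then $\tilde\theta$ satisfies \eqref{eq:iterated}.
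\item[(ii)] Let $d=1$. For every $L$, there are two SLCMs with spell length $L$, i.i.d.\ locations and $Y_i^t=H_i^tX_i^t$ that have the same law of $(\B X,\B Y)$, and whose values of $\theta$ differ by $|x|/(2L+1)$.
\end{enumerate}
\end{prop}

For time-invariant $\B H$ and $k_m=m$, the hypotheses of (i) follow from those of Theorem~6 of \citet{christiansen}. In general, (i) accommodates $o_P(m/k_m)$ changes per location. By (ii), a positive frequency of changes requires some restriction on the covariates.

\subsection{Drift, short spells and serial dependence}
For each of the $2k-1$ sets of time points in \eqref{eq:T}, consider the total variation distance between the conditional law of the corresponding observations given $\B H$ and the product of its marginals. Let $\beta_i^t$ be the largest of these distances.

\begin{prop}[Bias in a general SLCM]\label{prop:drift}
In any SLCM, if $|S|\le A$, then
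\[
\big|\E[T_i^t\mid\B H]-\psi(P_i^t)\big|\le4A\min_{B\ni t}\sum_{r\in B}\TV(P_i^r,P_i^t)+4kA\beta_i^t,
\]
where the minimum is over all windows $B$ containing $t$.
\end{prop}

Only the most favorable window enters the first term. If $P_i^t$ moves by at most $\zeta$ per step, apart from jumps that are at least $k$ steps apart, this term is at most $2Ak^2\zeta$, whatever the sizes of the jumps. A short spell affects this term only at its own time points. The second term vanishes under conditional independence over time. For $\beta$-mixing series, it can be reduced by thinning.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
Until the last step, we fix a location, drop its index, and condition on $\B H$. Let $\|\cdot\|$ be the conditional $L^2$-norm. Write $W_a=[a,a+k-1]$ and $S_a=S(W_a)$, and put $\Lambda_a=\Lambda(P^a,\dots,P^{a+k-1})$ and $\Lambda^t=\Lambda(P^t,\dots,P^t)$. The operator $\tau_{tr}$ acts on functions of the data by exchanging $Z^t$ and $Z^r$. The law of the data is invariant under permutations of time points within a spell.

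\emph{Step 1: a telescoping identity.}
Let $B=W_{a_0}$ be any window containing $t\in\mathcal T$. In \eqref{eq:T}, pair the subtracted term with index $a$ with $S_a$ if $a<a_0$, and with $S_{a+1}$ if $a\ge a_0$. Only $S_{a_0}$ remains unpaired.

For $a<a_0$, the set $[a,a+k]\setminus\{t\}$ arises from $W_a$ by replacing $t$ with $r=a+k$, and $r$ runs through the points of $B$ to the right of $t$. For $a\ge a_0$, it arises from $W_{a+1}$ by replacing $t$ with $r=a$, and $r$ runs through the points of $B$ to the left of $t$. By symmetry of $S$,
\begin{equation}\label{eq:tele}
T^t=S_{a_0}+\sum_{r\in B,\,r>t}(1-\tau_{tr})S_{r-k}+\sum_{r\in B,\,r<t}(1-\tau_{tr})S_{r+1}.
\end{equation}
Every spell that meets $\mathcal T$ has at least $k$ points; for the first spell, this holds because $\min\mathcal T=k$. Every window that meets $\mathcal T$ lies in $[1,m]$. We may therefore choose $B$ inside the spell of $t$. Then each term of the two sums has mean zero, and $S_{a_0}$ has mean $\psi(P^t)$. This proves (i).

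\emph{Step 2: the variance on a short interval.}
Let $I=[u,u']\subseteq\mathcal T$ lie in a window $B=W_{a_0}$ that lies in a spell, and let $U_I=\sum_{t\in I}T^t$. Let $\Delta_I$ be the sum of $\Lambda_a$ over all windows $W_a$ that meet $I$. Let $\Delta_I^-$ and $\Delta_I^+$ be the parts of this sum with $a<a_0$ and $a>a_0$, respectively. For $w\ge u$ and $r\in B$ with $r>w$, define
\[
D_{w,r}=\sum_{t=w}^{r-1}(1-\tau_{tr})S_{r-k},\qquad D_w=\sum_{r\in B,\,r>w}D_{w,r}.
\]
The first sum in \eqref{eq:tele}, added over $t\in I$, equals $D_u-D_{u'+1}$.

The window $W_{r-k}$ contains $[u,r-1]$ but not $r$. A permutation of $[w,r-1]$ therefore fixes $S_{r-k}$ and permutes the terms $\tau_{tr}S_{r-k}$, so it fixes $D_{w,r}$. On the other hand, the average of $D_{w,r}$ over all permutations of $[w,r]$ is zero. If $r'>r$, these permutations fix $D_{w,r'}$, and they preserve the law of the data. Hence $D_{w,r}$ and $D_{w,r'}$ are orthogonal.

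Since $\tau_{tr}$ replaces one argument of $S_{r-k}$ by an independent copy, $\|(1-\tau_{tr})S_{r-k}\|^2\le2\Lambda_{r-k}$. It follows that
\[
\|D_w\|^2=\sum_{r\in B,\,r>w}\|D_{w,r}\|^2\le2k^2\Delta_I^-,\qquad\|D_u-D_{u'+1}\|\le2k\sqrt{2\Delta_I^-}.
\]
The same argument with time reversed bounds the norm of the second sum in \eqref{eq:tele}, added over $t\in I$, by $2k\sqrt{2\Delta_I^+}$. The two bounds add up to at most $4k\sqrt{\Delta_I}$.

The Efron--Stein inequality states that $\Var(g)\le\sum_j\E[\Var(g\mid Z_l,\,l\ne j)]$ for a square-integrable function $g$ of independent variables \citep[Theorem~3.1]{boucheron}. It gives $|I|^2\Var(S_{a_0})\le|I|^2k\Lambda_{a_0}\le k^2\sum_{t\in I}\Lambda^t$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:piece}
\Var(U_I)\le17k^2\Big(\sum_{t\in I}\Lambda^t+\Delta_I\Big).
\end{equation}

\emph{Step 3: summing over time.}
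Intersect each spell with $\mathcal T$, and cut the result from the left into intervals of length $k$, allowing a shorter remainder. Call the resulting pieces $I_1,\dots,I_J$, in temporal order. Each piece satisfies the conditions of Step~2.

If $I_j$ is shorter than $k$ and $j+1<J$, then $I_{j+1}$ begins a new spell and has length $k$. Thus, of any two consecutive pieces before $I_J$, at least one has length $k$. This has two consequences. First, a window meets at most three pieces. Second, if $|j-j'|\ge5$, at least $2k$ time points lie between $I_j$ and $I_{j'}$. Since $U_I$ involves only observations within distance $k-1$ of $I$, the variables $U_{I_j}$ and $U_{I_{j'}}$ are then independent. Using \eqref{eq:piece}, we obtain
\[
\Var\Big(\sum_{t\in\mathcal T}T^t\Big)\le9\sum_{j=1}^J\Var(U_{I_j})\le459k^2\Big(\sum_{t\in\mathcal T}\Lambda^t+\sum_{a=1}^{m-k+1}\Lambda_a\Big).
\]

\emph{Step 4: summing over space.}
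Let $\sigma_i^2$ be the left-hand side at location $i$. Taking expectations over $\B H$ gives $\E[\sigma_i^2]\le22^2k^2m\delta^2$. Therefore
\[
\E[\Var(\hat\theta\mid\B H)]\le\frac1{(nm')^2}\sum_{i,j}\rho_{ij}\E[\sigma_i\sigma_j]\le\frac{22^2k^2m\delta^2\kappa}{nm'^2}=v^2 .
\]
This proves (ii). By (i), $\E|\E[\hat\theta\mid\B H]-\bar\theta|\le b$, and (iii) follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:linear}}
(i) Absorb $\E[f_2(h,\varepsilon_1^1)]$ into the intercept, so that the regression function at latent value $h$ is $\varphi(\cdot)^\top\gamma(h)$. For $p$ independent observations with this latent value, $\Phi$ is almost surely invertible, and the conditional mean of $\sum_jw_jY_j$ given the covariates is $w^\top\Phi\gamma(h)=\mu(h)$. Let $p_c(h)$ be the probability that $\|w\|_2>c$ in such a sample. Then $b=\E[|\mu(H_1^1)|\,p_c(H_1^1)]$, which tends to zero as $c\to\infty$ by dominated convergence.

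Since $S^2\le c^2\sum_jY_j^2$, we have $\delta^2\le2pc^2\E[(Y_1^1)^2]$. Also $m/m'\le2p-1$. Thus $v=O((\kappa/(nm))^{1/4})$, and Theorem~\ref{thm:main} applies.

(ii) The classes $\mathcal L_L$ are nested, so let $L=p-1$. Let $K$ be the unit cube in $\R^d$. For $u\in K^L$, define the cofactor vector $G(u)\in\R^p$ by $z^\top G(u)=\det(z,\varphi(u_1),\dots,\varphi(u_L))$ for all $z\in\R^p$. Put
\[
V(u)=\big(\varphi(x)^\top G(u)\big)\,G(u).
\]
As $G$ is alternating, $V$ is symmetric in $u_1,\dots,u_L$. Moreover,
\begin{equation}\label{eq:V}
\varphi(u_l)^\top V(u)=0\quad(l=1,\dots,L),\qquad\int_{K^L}\varphi(x)^\top V(u)\,du>0 .
\end{equation}
For the inequality, note that the integrand is the square of a continuous function. That function is not identically zero, because $\varphi(x)\ne0$ and $\varphi(K)$ spans $\R^p$.

Let $E$ be the finite-dimensional space of functions on $K$ spanned by the products $\varphi_j\varphi_{j'}$. Each coordinate of $V$ lies in the $L$-th symmetric tensor power of $E$. This power is spanned by the tensors $q^{\otimes L}$ with $q$ in any non-empty open subset of $E$, since a polynomial that vanishes on an open set is zero. The strictly positive functions form such a subset, as $1\in E$. Hence there are probability densities $q_1,\dots,q_J$ on $K$ and vectors $\gamma_1,\dots,\gamma_J\in\R^p$ with
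\[
V(u)=\sum_{j=1}^J\gamma_j\prod_{l=1}^Lq_j(u_l).
\]

Let the noise have density proportional to $(\sin y/y)^4$. It has mean zero and finite variance, and its characteristic function $\chi(\omega)$ vanishes for $|\omega|>4$. Put $z_j(u,\omega)=\sum_l\omega_l\varphi(u_l)^\top\gamma_j$. Choose $A>0$ such that $|z_j(u,\omega)|\le A$ for all $j$, $u\in K^L$ and $\|\omega\|_\infty\le4$.

Multiplying $\mathrm iz$ by a smooth even cutoff and inverting the Fourier transform, we obtain a real Schwartz function $\sigma$ with $\int e^{\mathrm i\lambda z}\sigma(\lambda)d\lambda=\mathrm iz$ for $|z|\le A$. In particular, $\int\sigma=0$ and $\int\lambda\sigma(\lambda)d\lambda=1$. Normalizing its positive and negative parts, write $\sigma=c_0(\sigma_+-\sigma_-)$, where $c_0>0$ and $\sigma_\pm$ are probability densities with finite moments.

We define two models, indexed by $\pm$. Independently for each location and each of the blocks $[1,L],[L+1,2L],\dots$, draw $H=(j,\lambda)$, with $j$ uniform on $\{1,\dots,J\}$ and $\lambda\sim\sigma_\pm$ independent of $j$. Within the block, draw the covariates independently from $q_j$, and let $Y=\lambda\varphi(X)^\top\gamma_j+\varepsilon$ with i.i.d.\ noise. Both models belong to $\mathcal L_L$.

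Take the Fourier transform, in the responses, of the joint density of one observed block. The difference between the two models is
\[
\frac{\prod_l\chi(\omega_l)}{c_0J}\sum_{j=1}^J\mathrm i\,z_j(u,\omega)\prod_lq_j(u_l)
=\frac{\mathrm i\prod_l\chi(\omega_l)}{c_0J}\sum_{l=1}^L\omega_l\,\varphi(u_l)^\top V(u)=0 .
\]
So the laws of $(\B X,\B Y)$ agree. The effects differ by $(c_0J)^{-1}\sum_j\varphi(x)^\top\gamma_j=(c_0J)^{-1}\int\varphi(x)^\top V(u)du$, which is positive by \eqref{eq:V}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:binary}}
With $e=\P(X_i^t=x\mid\B H)$, we have $\psi(P_i^t)=(1-(1-e)^k)\mu(H_i^t)$. Hence $b\le(1-\eta)^k$.

Deleting observation $j$ changes $S$ by at most $2/(M+1)$, where $M$ counts the other observations with covariate $x$. In any window, $M$ stochastically dominates $M'\sim\mathrm{Bin}(k-1,\eta)$. A conditional variance is at most the mean squared deviation from any function of the conditioning variables, so
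\[
\Lambda\le\E\frac4{(M'+1)^2}\le\E\frac8{(M'+1)(M'+2)}\le\frac8{k(k+1)\eta^2}.
\]
Thus $k\delta\le4/\eta$. Since $m/m'\le2$, the claim follows from Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:minimax}}
We use a standard two-point bound. Suppose that an estimator based on $N$ independent draws has root mean squared error at most $R$ under both $Q$ and $Q'$, with respective targets $\theta$ and $\theta'$. Its mean under $Q$ is within $R$ of $\theta$. By Cauchy--Schwarz applied to the likelihood ratio, this mean is also within $(1+\chi^2(Q\|Q'))^{N/2}R$ of $\theta'$. Hence
\begin{equation}\label{eq:two}
|\theta-\theta'|\le\big(1+e^{N\chi^2(Q\|Q')/2}\big)R .
\end{equation}

\begin{lem}[Duality]\label{lem:dual}
Let $N\in\N$, $\alpha\in(0,1]$ and $\omega=(1+e^{\alpha/2})R_0(N)$. There is a symmetric local estimator $S$ with $k=L$ such that $|\psi(P)-\vartheta(P)|\le\omega/2$ for all $P\in\mathcal P$, and $\Var_{Q_\pi}(S)\le N\omega^2/\alpha$ for all finitely supported $\pi$.
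\end{lem}

\begin{proof}
Choose $P_1,P_2,\dots\in\mathcal P$ such that the pairs $(P_l,\vartheta(P_l))$ are dense in the graph of $\vartheta$, using total variation in the first coordinate. For bounded measurable $S$ and distributions $\pi,\pi'$ on $\{P_1,\dots,P_j\}$, let
\[
F(S;\pi,\pi')=\vartheta(\pi)-\vartheta(\pi')-\E_{Q_\pi}[S]+\E_{Q_{\pi'}}[S]+\sqrt{\alpha\Var_{Q_{\pi'}}(S)/N}.
\]
Recall that $\chi^2(Q\|Q')=\sup_S(\E_QS-\E_{Q'}S)^2/\Var_{Q'}(S)$. If $\chi^2(Q_\pi\|Q_{\pi'})>\alpha/N$, scaling a suitable $S$ gives $\inf_SF=-\infty$. Otherwise, $\inf_SF\le F(0;\pi,\pi')\le\omega$ by \eqref{eq:two}.

The function $F$ is convex and sup-norm continuous in $S$. It is concave and continuous in $(\pi,\pi')$, which ranges over a compact convex set. Under these conditions, the minimax theorem of \citet{sion} allows us to exchange $\inf_S$ and $\max_{\pi,\pi'}$. We obtain a bounded $S_j$ with $F(S_j;\pi,\pi')\le\omega_j:=\omega+1/j$ for all such $\pi,\pi'$.

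Taking $\pi=\pi'$ gives $\Var_{Q_\pi}(S_j)\le N\omega_j^2/\alpha$. Taking point masses shows that the biases of $S_j$ at $P_1,\dots,P_j$ lie in an interval of length $\omega_j$. After adding a constant to $S_j$, they are at most $\omega_j/2$ in absolute value.

For each $l$, the number $c_l=\sup_j\E_{P_l^{\otimes L}}[S_j^2]$ is finite. So $(S_j)$ is bounded in $L^2(\nu)$, where $\nu=\sum_l2^{-l}(1+c_l)^{-1}P_l^{\otimes L}$. Let $S$ be a real-valued version of a weak subsequential limit. If $\pi$ is supported on finitely many $P_l$, then $Q_\pi$ is at most a multiple of $\nu$. Under $Q_\pi$, the means therefore converge and the variance is lower semicontinuous. This proves both bounds on $\{P_1,P_2,\dots\}$.

For any finitely supported $\pi$ on $\mathcal P$, there are finitely supported $\pi_l$ on this dense set with $Q_{\pi_l}\to Q_\pi$ in total variation and $\vartheta(\pi_l)\to\vartheta(\pi)$. The second moments of $S$ under $Q_{\pi_l}$ are uniformly bounded. Truncating $S$ then shows that $\E_{Q_\pi}[S^2]\le\liminf_l\E_{Q_{\pi_l}}[S^2]$ and $\E_{Q_{\pi_l}}[S]\to\E_{Q_\pi}[S]$. Both bounds thus extend to $\mathcal P$. Finally, symmetrizing $S$ preserves its means and does not increase its variances.
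\end{proof}

\emph{Lower bounds.}
Given a finitely supported $\pi$, draw $H$ uniformly from the unit interval, independently for each location and each of the blocks $[1,L],[L+1,2L],\dots$. Let $h\mapsto P_h$ be a step function such that $P_H\sim\pi$, and draw the observations independently from $P_H$. To realize this as a model in $\mathcal M_L$, take uniform noise and let $f(x',h,\cdot)$ be the conditional quantile function of $Y$ given $X=x'$ under $P_h$. If $P_h(X=x)=0$, redefine $f(x,h,\cdot)=\vartheta(P_h)$.

In this model $\theta=\vartheta(\pi)$, the spells are deterministic, and the data are a function of $n\lceil m/L\rceil$ independent draws from $Q_\pi$. Hence $R_0(n\lceil m/L\rceil)\le R^{\mathrm{or}}(n,m)\le R(n,m)$. Letting $\alpha\to0$ in Lemma~\ref{lem:dual} gives $b^*\le R_0(N)$ for every $N$.

\emph{Upper bound.}
For now, let $N$ and $\alpha$ be arbitrary. Take $S$ from Lemma~\ref{lem:dual}, and put $\Gamma=N\omega^2/\alpha$ and $c=\psi(P_1)$. If $\pi$ puts mass $1/2$ on each of $P$ and $P_1$, then $\Var_{Q_\pi}(S)\ge\frac12\Var_{P^{\otimes L}}(S)+\frac14(\psi(P)-c)^2$. Therefore
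\begin{equation}\label{eq:second}
\E_{P^{\otimes L}}[(S-c)^2]\le4\Gamma\qquad\text{for all }P\in\mathcal P.
\end{equation}
Consider a model in $\mathcal M_L$. A window of length $L$ meets at most two spells. A window inside a spell has $\Lambda\le4\Gamma$. By \eqref{eq:beta}, \eqref{eq:second} and convexity of $\mathcal P$, the values of $\Lambda$ over all windows that straddle a given change add up to at most $4(L+1)\Gamma\le8L\Gamma$. The same bounds verify the moment condition of Theorem~\ref{thm:main}. There are at most $m/L+1\le5m/(4L)$ changes, so $\delta^2\le(4+10+4)\Gamma=18\Gamma$.

Theorem~\ref{thm:main}, with $\kappa=1$ and $m'\ge m/2$, now gives
\[
|\E[\hat\theta\mid\B H]-\bar\theta|\le\omega/2,\qquad v\le187L\sqrt{\Gamma/(nm)}.
\]
Furthermore, $|\vartheta(P)-c|\le\omega/2+2\sqrt\Gamma\le3\sqrt\Gamma$. The independence conditions in $\mathcal M_L$ thus yield $\E[(\bar\theta-\theta)^2]\le9\Gamma\cdot10L/(nm')\le180L\Gamma/(nm)$. Adding the three errors, we find
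\begin{equation}\label{eq:upper}
R(n,m)\le\big(1+e^{\alpha/2}\big)R_0(N)\Big(\frac12+201L\sqrt{\frac N{\alpha nm}}\Big).
\end{equation}
The choice $\alpha=1$ and $N=n\lceil m/L\rceil\le2nm/L$ completes the proof of (i).

\emph{Proof of (ii).}
In \eqref{eq:upper}, let first $nm\to\infty$ and then $\alpha\to0$. This gives $\limsup R(n,m)\le R_0(N)$ for every fixed $N$. Averaging a nearly optimal $S$ over the $N$ draws shows that $\limsup_NR_0(N)\le b^*$. Together with (i), this proves (ii).

\emph{Proof of (iii).}
For $|h|\le1$, let $P_h$ be the law under which $X$ equals a fixed point $x_0\ne x$ and $Y\in\{-1,1\}$ has mean $h$. Let $\mathcal P$ be the set of these laws, and let $\vartheta(P_h)=h^L$.

Given the spells, form the pieces $I$ from Step~3 of the proof of Theorem~\ref{thm:main}, with $k=L$. For each piece, choose a window $B(I)\supseteq I$ inside its spell. Average the statistic $m'^{-1}\sum_I|I|\prod_{t\in B(I)}Y_i^t$ over locations. Given $\B H$, the result has mean $\bar\theta$ and variance at most $9L/(nm')$. Since $\Var(\bar\theta)\le10L/(nm')$, we get $R^{\mathrm{or}}(n,m)\le\sqrt{38L/(nm)}$.

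To bound $R(n,m)$ from below, normalize the positive and negative parts of an $L$-th finite difference. This gives finitely supported distributions $\pi_0,\pi_1$ on $(0,1]$ whose first $L-1$ moments agree and whose $L$-th moments differ by some $\Delta>0$.

Independently at each location, mark every integer independently with probability $\lambda$. Keep a mark if there is no other mark within distance $2L$. In model $j\in\{0,1\}$, each kept mark $a$ starts a spell $[a,a+L-1]$ whose latent value is an independent draw from $\pi_j$. Elsewhere, $H=0$. Draw the observations independently from $P_H$. The latent process is stationary and has spell length $L$. Since $H^t$ depends only on the marks and draws in $[t-3L+1,t+2L]$, both models belong to $\mathcal M_L$. Their effects differ by $L\Delta\lambda(1-\lambda)^{4L}$.

With respect to the uniform distribution on $\{-1,1\}^m$, the responses at one location have a density that is polynomial in $\lambda$ and equals
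\[
1+\lambda\sum_{a=2-L}^m\int\Big(\prod_{t\in[a,a+L-1]\cap[1,m]}(1+hy_t)-1\Big)\pi_j(dh)+O(\lambda^2).
\]
Up to sign, the two densities differ by $\lambda\Delta\sum_{a=1}^{m-L+1}\prod_{t=a}^{a+L-1}y_t+O(\lambda^2)$. These products are orthonormal, so the $\chi^2$-divergence is at most $(1+o(1))\lambda^2\Delta^2m$ as $\lambda\to0$. Choose $\lambda=1/(\Delta\sqrt{nm})$ and let $n\to\infty$. By \eqref{eq:two},
\[
R(n,m)\ge\frac{(1+o(1))L}{(1+\sqrt e)\sqrt{nm}}.
\]
Since $(1+\sqrt e)\sqrt{38}<17$, (iii) follows.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:cheb}}
By the extremal property of Chebyshev polynomials, the minimum of $\max_{\eta\le e\le1}|q(e)|$ over polynomials $q$ of degree at most $L$ with $q(0)=1$ is $2\varrho^L/(1+\varrho^{2L})$.

Let $q$ be a minimizer, and write $e=P(X=x)$. Then
\[
(1-q(e))\,\vartheta(P)=\E_P[Y\mathbf 1\{X=x\}]\cdot\frac{1-q(e)}{e}
\]
is a polynomial of degree at most $L$ in $P$. It therefore equals $\psi(P)$ for some bounded $S$. As $|\vartheta|\le1$, this proves the upper bound on $b^*$.

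Conversely, let $P_{e,\pm}$ put mass $e$ on $(x,\pm1)$ and mass $1-e$ on $(1-x,0)$. For any $S$, the function $q(e)=1-(\psi(P_{e,+})-\psi(P_{e,-}))/2$ is a polynomial of degree at most $L$ with $q(0)=1$. For $\eta\le e\le1$, $|q(e)|$ is at most the maximal bias of $S$. This proves the lower bound.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:arb}}
(i) Let $\tilde m=k\lfloor m/k\rfloor\ge m/2$, and let $\mu_n$ be $\mu$ clipped at $\pm n$. Clipping is bounded and $1$-Lipschitz. For fixed $n$, the assumption on bad blocks therefore gives
\[
\tilde\theta-\frac1{n\tilde m}\sum_{i\le n}\sum_{t\le\tilde m}\mu_n(H_i^t)\to0\quad\text{in probability as }m\to\infty.
\]
Replacing $\mu_n$ by $\mu$ changes the average by at most $\E[|\mu(H_1^1)|\mathbf 1\{|\mu(H_1^1)|>n\}]$ in $L^1$. This bound does not depend on $m$ and vanishes as $n\to\infty$. The assumed law of large numbers now yields \eqref{eq:iterated}.

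(ii) Let $U_1,U_2,\dots$ be independent and uniform on $\{0,\dots,2L\}$, and call $(t+U_i)\bmod(2L+1)$ the phase of $(i,t)$. Let $X_i^t=0$ at phase $0$, and let the other covariates be independent and uniform on $(1,2)$. In the first model, $H_i^t=1$ at phases $1,\dots,L$. In the second, $H_i^t=1$ at phases $0,\dots,L$. At all other phases, $H_i^t=0$.

Both models have spell length $L$. In both, the phases are determined by $\B H$, so the construction defines a conditional law of $\B X$ given $\B H$. The latent processes differ only where $X_i^t=0$, so the observed data coincide. The effects are $xL/(2L+1)$ and $x(L+1)/(2L+1)$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:drift}}
Replacing the conditional law of the series by the product of its marginals changes the mean of each of the $2k-1$ terms in \eqref{eq:T} by at most $2A\beta_i^t$. The identity \eqref{eq:tele} is algebraic, so it holds for every window $B\ni t$. Under the product law, the mean of its first term differs from $\psi(P_i^t)$ by at most $2A\sum_{r\in B}\TV(P_i^r,P_i^t)$. The term with index $r$ compares the means of $S$ under two product laws that differ in one factor, so its mean is at most $2A\TV(P_i^r,P_i^t)$ in absolute value. Adding these bounds and minimizing over $B$ proves the claim.\hfill$\square$

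\end{document}
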